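# Generalization of ERM in Stochastic Convex Optimization: Fewer Equations than Unknowns

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic convex optimization one seeks to minimize $F_D(x)\doteq\mathbf E_{\mathbf f\sim D}[\mathbf f(x)]$ from $n$ independent samples of a random convex function. Feldman (2016) proved that empirical risk minimization (ERM) needs a number of samples linear in the dimension. For $1$-Lipschitz functions on the unit $\ell_p$ ball in $\mathbb R^d$ and $n\le d/6$, some empirical minimizer can have error at least $1/4$ with probability greater than $1/2$.

We give a simpler, self-contained proof, with the same constants and for all $p\in[1,\infty]$ at once. Each sample imposes one homogeneous linear equation modulo $2$, and a bad minimizer exists because there are fewer equations than unknowns. No probability over the sample has to be estimated, since the conclusion holds for every sample. Our functions are distances to convex sets, so the lower bound for smooth functions follows by squaring them.

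## 1 Introduction

Many problems in learning and statistics ask for a point of a convex set $\mathcal K\subseteq\mathbb R^d$ that nearly minimizes the expectation of a random convex function. This task is known as stochastic convex optimization (SCO). The distribution is accessible only through samples, and the most direct method, ERM, returns a minimizer of their average. Its sample complexity is the number of samples needed before every such minimizer is likely to be nearly optimal, whatever the distribution.

For $1$-Lipschitz functions on the unit $\ell_p$ ball, mirror descent reaches error $\varepsilon$ with $O(1/\varepsilon^2)$ samples when $p=2$ and $O(\log d/\varepsilon^2)$ samples when $p=1$ [NJLS09]. Shalev-Shwartz, Shamir, Srebro and Sridharan [SSSS09] discovered that ERM can do worse, needing $\Omega(\log d)$ samples for $p=2$. Feldman [Fel16] raised this bound to $\Omega(d)$ for every $p$. Carmon, Livni and Yehudayoff [CLY24] later gave a nearly matching upper bound of $\tilde O(d/\varepsilon+1/\varepsilon^2)$ for $p=2$.

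Feldman's proof uses the Chernoff bound and a packing argument to obtain exponentially many well-separated sign vectors. A sample penalizes a uniformly random subset of them. One then estimates the probability that $n$ such subsets leave some vector unpenalized. This construction also underlies the lower bounds for gradient descent in [SSK24, Liv24].

A second construction [Fel16, Sec. 4], reused by Burla and Livni [BL26], is the closest to ours. There a sample penalizes the codewords of an error-correcting code whose messages have a given bit set. It works for every sample, but it needs half of the message bits to remain unseen. It is instantiated with the codes of Justesen or Spielman and gives an unspecified constant error. These two arguments are the simplest earlier proofs that we know.

### 1.1 Overview of Results

We prove the main lower bound of [Fel16, Thms. 3.3 and 3.5] using a different hard distribution. The sample size $d/6$ and the error $1/4$ are unchanged, and the probability of failure becomes $1$.

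**Basic construction:** We fix fewer than $5d/6$ homogeneous equations modulo $2$ in $d$ unknowns whose solutions are far apart. A sample is one more equation, and its loss is the distance to the convex hull of the solutions that remain. After $d/6$ samples there is still a nonzero common solution, and it has empirical loss $0$. It violates half of all equations, and each violation costs at least $1/2$. The whole proof is in Sec. 3.1.

**What is simpler:** The analysis of random subsets is replaced by a count of equations. The only estimate left is one line, based on $(5/4)^3<2$. We invoke no tail bound, no independence and no theorem from coding theory.

**Smoothness and accuracy:** For smooth functions, [Fel16] builds a second family and verifies by a case analysis that its components do not interact. We square the functions we already have (Sec. 3.2). The $\Omega(d/\varepsilon)$ bound follows by mixing in the zero function (Sec. 3.3).

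**Sources of the ideas:** Overfitting at a point that no sample penalizes comes from [SSSS09], and taking the candidate points from a code comes from [Fel16]. Our choice of code is the classical Gilbert–Varshamov argument [Gil52, Var57], counted with the generating function that also underlies the Chernoff bound. The facts about equations modulo $2$ are familiar from the learning of parities. Convex hulls of linear codes appear in linear programming decoding [FWK05]. Our contribution is the choice of loss functions that combines these ingredients.

## 2 Preliminaries

Fix $p\in[1,\infty]$ and let $1/p+1/q=1$, with $1/\infty=0$. The domain $\mathcal K=\mathcal B_p^d$ is the unit $\ell_p$ ball. For a distribution $D$ over convex functions and a sample $S=(f^1,\dots,f^n)$, write
$$F_D\doteq\mathbf E_{\mathbf f\sim D}[\mathbf f],\qquad F^*\doteq\min_{\mathcal K}F_D,\qquad F_S\doteq\frac1n\sum_{i=1}^n f^i .$$
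An ERM selects a minimizer $\hat x(S)$ of $F_S$ over $\mathcal K$. By the triangle inequality, the $\ell_p$ distance to a nonempty convex set is a convex function that is $1$-Lipschitz relative to $\ell_p$.

Elements of $\mathbb F_2^d$ are called *words*. The weight $|w|$ is the number of ones in $w$, and $a\cdot w\doteq\sum_j a_jw_j \bmod 2$. We represent a word in $\mathbb R^d$ by its sign vector and the corresponding unit vector:
$$\sigma(w)\doteq\big((-1)^{w_1},\dots,(-1)^{w_d}\big),\qquad \bar w\doteq\sigma(w)/d^{1/p}\in\mathcal K .$$

## 3 Lower Bounds for Lipschitz Functions

### 3.1 Parity construction

Let $W\subseteq\mathbb F_2^d$ be a maximal subspace all of whose nonzero words have weight at least $d/4$, and let $m$ be its codimension. Each of the $2^m$ cosets $u+W$ contains a word of weight less than $d/4$, since otherwise $W\cup(u+W)$ would be a larger such subspace. Taking one such word from each coset gives
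$$2^m\cdot4^{-d/4}\ \le\ \sum_{u\in\mathbb F_2^d}4^{-|u|}\ =\ (5/4)^d\ <\ 2^{d/3}. \tag{1}$$
Thus $W$ is the solution set of $m<d/2+d/3=5d/6$ homogeneous linear equations.

For $a\in\mathbb F_2^d$ define
$$C_a\doteq\operatorname{conv}\{\bar v: v\in W,\ a\cdot v=0\},\qquad f_a(x)\doteq\min_{y\in C_a}\|x-y\|_p. \tag{2}$$
These functions are convex, nonnegative and $1$-Lipschitz relative to $\ell_p$.

**Theorem 3.1.** *Let $p\in[1,\infty]$ and $\mathcal K=\mathcal B_p^d$, and let $D$ be the distribution of $f_{\mathbf a}$ for $\mathbf a$ uniform in $\mathbb F_2^d$. For every $n\le d/6$ and every sample $S=(f_{a^1},\dots,f_{a^n})$, there is a minimizer $\hat x(S)$ of $F_S$ over $\mathcal K$ with*
$$F_D(\hat x(S))-F^*\ge 1/4 .$$

*Proof.* The zero word satisfies every equation, so $F^*=0$.

The $m$ equations of $W$, together with $a^1\cdot w=\dots=a^n\cdot w=0$, are fewer than $d$ homogeneous equations in $d$ unknowns. Let $w$ be a nonzero solution. Then $F_S(\bar w)=0$, so we may take $\hat x(S)\doteq\bar w$.

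Since $w\neq0$, exactly half of all $a$ satisfy $a\cdot w=1$. Fix such an $a$. Every $v\in W$ with $a\cdot v=0$ is distinct from $w$, so $|w-v|\ge d/4$ and
$$\langle\sigma(w),\bar w-\bar v\rangle=\frac{2|w-v|}{d^{1/p}}\ \ge\ \frac{d^{1/q}}2=\frac{\|\sigma(w)\|_q}{2}. \tag{3}$$
By linearity, the same lower bound holds with any $y\in C_a$ in place of $\bar v$. Hölder's inequality then gives $\|\bar w-y\|_p\ge1/2$. Hence $f_a(\bar w)\ge1/2$ for half of all $a$, and $F_D(\bar w)\ge1/4$. ∎

**Remark 3.2.** The argument also applies to Feldman's own functions,
$$g_V(x)=\max\Big\{\tfrac12,\ \max_{v\in V}\langle\sigma(v),x\rangle/d^{1/q}\Big\},\qquad V\subseteq W.$$
For $w\in W$, the computation in (3) shows that $g_V(\bar w)$ equals $1$ if $w\in V$ and $1/2$ otherwise. Draw $\mathbf V=\{v\in W:\mathbf a\cdot v=1\}$ in place of his uniformly random subset. The point $\bar w$ found above has the least possible empirical value $1/2$ and expected value $3/4$, while the origin has value $1/2$. So failure on every sample already occurs within his class.

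**Remark 3.3.** For error $1/8$, a support of at most $d$ functions suffices. Take $\mathbf a$ uniform over the standard basis of $\mathbb F_2^d$. Then $\mathbf a\cdot w=1$ with probability $|w|/d\ge1/4$, and the rest of the proof is unchanged.

### 3.2 Smooth functions

Let $p=2$, and call a function $\beta$-smooth if its gradient is $\beta$-Lipschitz. We use a standard fact [Mor65]. If $C$ is nonempty, closed and convex, with Euclidean projection $\Pi_C$, then $\frac12\operatorname{dist}(x,C)^2$ is convex and $1$-smooth, with gradient $x-\Pi_C(x)$.

Define $h_a\doteq f_a^2/16$. It is convex and $1/8$-smooth. Since $C_a\subseteq\mathcal B_2^d$, its gradient has norm at most $2/8=1/4$ on $\mathcal B_2^d$. The following therefore recovers the bound of [Fel16, Thm. 3.7].

**Theorem 3.4.** *Let $\mathcal K=\mathcal B_2^d$, and let $D$ be the distribution of $h_{\mathbf a}$ for $\mathbf a$ uniform in $\mathbb F_2^d$. For every sample $S$ of size $n\le d/6$, there is a minimizer $\hat x(S)$ of $F_S$ over $\mathcal K$ with*
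$$F_D(\hat x(S))-F^*\ge1/128 .$$

*Proof.* The functions $h_a$ and $f_a$ have the same zeros. So $F^*=0$, and the point $\bar w$ from the proof of Theorem 3.1 minimizes $F_S$. For half of all $a$ we have $h_a(\bar w)\ge(1/2)^2/16=1/64$. ∎

### 3.3 Smaller error

For $\varepsilon\in(0,1/4]$, let $D_\varepsilon$ draw from the distribution $D$ of Theorem 3.1 with probability $4\varepsilon$, and return the zero function otherwise. This gives the $\Omega(d/\varepsilon)$ bound of [Fel16, Thm. 3.10], with the constant $48$ in place of $32$.

**Corollary 3.5.** *Let $\mathcal K=\mathcal B_p^d$ and $n\le d/(48\varepsilon)$. There is an ERM such that*
$$\Pr_{\mathbf S\sim D_\varepsilon^n}\big[F_{D_\varepsilon}(\hat x(\mathbf S))-F^*\ge\varepsilon\big]>1/2 .$$

*Proof.* The number of draws from $D$ has mean $4\varepsilon n\le d/12$. By Markov's inequality, it exceeds $d/6$ with probability less than $1/2$. When it is at most $d/6$, the proof of Theorem 3.1 gives a point $\bar w$ at which all sampled functions vanish and $F_D(\bar w)\ge1/4$. The claim follows from $F_{D_\varepsilon}=4\varepsilon F_D$ and $F^*=0$. ∎

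## 4 Discussion

The proof consists of a packing estimate, a count of equations and Hölder's inequality. Some form of the packing estimate is implicit in any proof. If $\mathcal K$ is covered by $M\ge2$ balls of radius $1/32$, the usual uniform convergence argument shows that $O(\log M)$ samples bring the error of every ERM below $1/4$ with probability at least $1/2$ (see [SSSS09]). The theorem therefore implies that $M$ is exponential in $d$. In our proof this geometric input is supplied by (1).

As in [Fel16], the conclusion concerns some empirical minimizer. Burla and Livni [BL26] use additional ideas to make every minimizer fail. We have not revisited Feldman's supplementary results on efficiently computable functions, $\ell_1$ regularization, the rate of uniform convergence or functions of bounded range. In particular, each $f_a$ is specified by $d$ bits once $W$ is fixed, but we do not claim that it can be evaluated quickly.
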